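\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}

\title{A short proof of the Quasi-Bayesian Vine rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quasi-Bayesian Vine (QB-Vine) of \citet{huk} joins recursive predictive marginals with a kernel estimate of a simplified vine copula. Its main guarantee is that the copula density converges at the bivariate rate in every dimension. We give a short proof. Relative entropy telescopes along the marginal recursion, giving a root-$n$ rate in total variation, and one scalar recursion carries the error up the vine. The conclusion is the original one, but we state the pair-copula assumptions in the form in which the original argument uses them, which is in part stronger than the printed form. Some such change is unavoidable: we exhibit a three-dimensional vine for which every printed assumption holds and the QB-Vine attains no polynomial rate.
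\end{abstract}

\section{Introduction}

Nonparametric density estimation becomes slower as the dimension grows, unless the density has some structure. Simplified vine copulas supply such structure by building a joint density from univariate and bivariate pieces \citep{nagler}. For the univariate pieces, the Recursive Bayesian Predictive (R-BP) offers closed-form updates that need no posterior sampling \citep{hahn,fong}.

\citet{huk} combined these ideas in the QB-Vine. Their Theorem 3.3 states that its copula density has pointwise error $\Op(n^{-r})$, the rate of a single pair-copula estimator.\footnote{Numbering and comments refer to the arXiv version of June 2024.} For the marginals, their argument imports an exponential martingale inequality and inverts it. For the vine, it follows \citet{nagler} through three stages: pseudo-observations, then conditional distributions and pair densities, then the product.

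This note shortens both halves of the argument. We make three \textbf{contributions}.
\begin{itemize}
\item We obtain the marginal rate from $\log t\le t-1$ and Pinsker's inequality. The bound holds in total variation, so it gives the uniformity in $x$ that the vine requires. The earlier argument bounds the error at one $x$ at a time.
\item We treat the evaluation point as one more observation. The three stages then reduce to a recursion for one error term per tree.
\item We show that the theorem is false under its assumptions exactly as printed, even with exact marginals and the optimal bandwidth order. We therefore do not prove that literal statement. Section~\ref{sec:vine} lists our amendments, each of which corresponds to a step taken in the original proof.
\end{itemize}

Section~\ref{sec:marg} recalls the R-BP and Section~\ref{sec:vine} states the convergence results. Earlier work is credited in Section~\ref{sec:related}, the counterexample is described in Section~\ref{sec:example}, and Section~\ref{sec:disc} discusses what remains open. The whole convergence proof is in Appendices~\ref{app:lemma} and~\ref{app:thm}, and it does not use the counterexample.

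\section{Quasi-Bayesian marginals}
\label{sec:marg}

\paragraph{Notation.} The observations are $\x^1,\x^2,\ldots\in\mathbb{R}^d$, with $d$ fixed. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\phi_b(z)=\phi(z/b)/b$, and $|\cdot|$ for the maximum norm.

\paragraph{The recursion.} Consider one coordinate. Fix a density $p^{(0)}$ and $\rho\in(-1,1)$, and let $c_\rho$ be the Gaussian copula density with correlation $\rho$. The R-BP densities $p^{(k)}$, with distribution functions $P^{(k)}$, are given by
\begin{equation}
\label{eq:rbp}
p^{(k)}=p^{(k-1)}L_k,\qquad
L_k(x)=1+\alpha_k\bigl\{c_\rho\bigl(P^{(k-1)}(x),V_k\bigr)-1\bigr\},
\end{equation}
where $V_k=P^{(k-1)}(x^k)$ and $\alpha_k=(2-\frac1k)\frac{1}{k+1}\le\min\{\frac12,\frac{2}{k+1}\}$.

\paragraph{The martingale posterior.} The target $P^{(\infty)}$ is the limit of $P^{(k)}$ under predictive sampling, in which $x^k$ has law $P^{(k-1)}$ given $x^1,\ldots,x^{k-1}$ \citep{fong}. This is the setting of the martingale inequality used by \citet{huk}, and we adopt it for each coordinate. Since $P^{(k-1)}$ is continuous, $V_k$ is then uniform and independent of $x^1,\ldots,x^{k-1}$.

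\section{Quasi-Bayesian Vine convergence}
\label{sec:vine}

\paragraph{Simplified vines.} Let the true copula be a simplified vine with known edge sets $E_1,\ldots,E_{d-1}$. Each edge $e$ carries a copula density $c_e$ on $(0,1)^2$ and two \emph{$h$-functions}, which send $(u,v)$ to $\int_0^u c_e(s,v)\,ds$ and to $\int_0^v c_e(u,s)\,ds$. It also carries an argument $w_e(\x)$, a pair of conditional distribution functions. We need only two facts about these arguments.
\begin{itemize}
\item[(V1)] For $e=\{i,j\}\in E_1$, we have $w_e(\x)=(P_i^{(\infty)}(x_i),P_j^{(\infty)}(x_j))$.
\item[(V2)] For $e'\in E_{m+1}$, each coordinate of $w_{e'}$ is $h\circ w_e$ for some $e\in E_m$ and some $h$-function $h$ of $e$.
\end{itemize}

\paragraph{The estimator.} Estimated arguments $\hat w_e$ obey the same rules, with $P_i^{(n)}$ for $P_i^{(\infty)}$ and $\hat h$ for $h$. The estimates $\hat c_e$ and $\hat h$ at edge $e$ are fitted to the pseudo-observations $(u^k,v^k)=\hat w_e(\x^k)$, $1\le k\le n$. The kernel density estimator (KDE) with bandwidth $b$ is
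\begin{equation}
\label{eq:kde}
\hat c_e(\Phi(z),\Phi(y))=\frac1n\sum_{k=1}^n
\frac{\phi_b(z-\Phi^{-1}(u^k))\,\phi_b(y-\Phi^{-1}(v^k))}{\phi(z)\,\phi(y)},
\end{equation}
and its $\hat h$ are the two conditional distribution functions of this density. The \emph{oracle} estimates $\bar c_e$ and $\bar h$ are fitted to the points $w_e(\x^k)$ instead. We compare
\begin{equation}
\label{eq:products}
\mathbf{c}^{(\infty)}(\x)=\prod_e c_e(w_e(\x))
\qquad\text{and}\qquad
\mathbf{c}^{(n)}(\x)=\prod_e \hat c_e(\hat w_e(\x)).
\end{equation}
These objects are defined when all arguments, at the data and at $\x$, lie in the open unit square. If that event is not almost sure, our statements are conditional on it.

\paragraph{Assumptions.} For $0\le\delta<\frac12$ let $S_\delta=(\delta,1-\delta)^2$ and $\|f\|_\delta=\sup_{S_\delta}|f|$. Let $\mathcal{X}_\delta$ be the set of points of $\mathbb{R}^d$ at which every $w_e$ lies in $S_\delta$. With $\max\emptyset=0$, put
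\[
a_{e,n}(\delta)=\max\bigl\{|\hat w_e(\x^k)-w_e(\x^k)| : 1\le k\le n,\ \x^k\in\mathcal{X}_\delta\bigr\}.
\]
Fix $\x\in\mathbb{R}^d$ and $0<r\le\frac12$. Let $\delta$ range over $I$, where either $I=(0,\frac12)$ (the \emph{local} form) or $I=\{0\}$ (the \emph{global} form). We keep the labels of \citet{huk}, whose A1 is supplied by Lemma~\ref{lem:marg} below. For every edge $e$ and both of its $h$-functions, assume the following.
\begin{itemize}
\item \textbf{A2 (oracle rate):} $\|\bar h-h\|_\delta=\Op(n^{-r})$ for all $\delta\in I$, and $(\bar c_e-c_e)(w_n)=\Op(n^{-r})$ at random points $w_n=w_e(\x)+\Op(n^{-r})$.
\item \textbf{A3 (stability):} If $a_{e,n}(\delta)=\Op(n^{-r})$ for all $\delta\in I$, then the two bounds in A2 also hold for $\hat h-\bar h$ and $\hat c_e-\bar c_e$.
\item \textbf{A4 (smoothness):} $h$ is Lipschitz on $S_\delta$ for all $\delta\in I$, and $c_e$ is locally Lipschitz on $(0,1)^2$.
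\end{itemize}

\paragraph{Approximation error.} We first control the marginals and then the copula.

\begin{lemma}\label{lem:marg}\textbf{(Root-$n$ rate of the R-BP)}
The densities \eqref{eq:rbp} converge in total variation, in mean square, to a random density $p^{(\infty)}$, and
\[
\E\sup_x\bigl|P^{(\infty)}(x)-P^{(n)}(x)\bigr|^2
\le\frac14\,\E\bigl\|p^{(\infty)}-p^{(n)}\bigr\|_{L^1}^2
\le\frac{2\rho^2}{(1-\rho^2)(n+1)}.
\]
In particular, $\sup_x|P^{(\infty)}(x)-P^{(n)}(x)|=\Op(n^{-1/2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:main}\textbf{(Dimension-free rate of the QB-Vine)}
For a correctly specified simplified vine with R-BP marginals, under A2--A4 in either form,
\[
\bigl|\mathbf{c}^{(\infty)}(\x)-\mathbf{c}^{(n)}(\x)\bigr|=\Op(n^{-r}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

The sampling scheme enters only through the last sentence of the lemma. The theorem therefore also holds for any other scheme under which that marginal rate is available.

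\paragraph{Comparison with the printed assumptions.} In our notation, \citet[Appendix D.2]{huk} assume the following for every fixed $w\in(0,1)^2$ and every $\delta>0$.
\begin{itemize}
\item[(P1)] $\sup_x|P_i^{(n)}(x)-P_i^{(\infty)}(x)|=\Op(n^{-1/2})$.
\item[(P2)] $(\bar c_e-c_e)(w)=\Op(n^{-r})$ and $\|\bar h-h\|_\delta=o_{a.s.}(n^{-r})$.
\item[(P3)] $(\hat c_e-\bar c_e)(w)=\Op(a_{e,n}(0))$ and $\|\hat h-\bar h\|_\delta=\Oh_{a.s.}(a_{e,n}(0))$.
\item[(P4)] $c_e$ is continuously differentiable on $(0,1)^2$.
\end{itemize}
We need no almost sure rates. Their proof, like ours, uses $r\le\frac12$. It also differentiates $h$ in its Part 1, and applies the density bounds at the random point $\hat w_e(\x)$ in its Part 3. We have written these two uses into the assumptions, and $\hat w_e(\x)$ is the only $w_n$ that we need.

The substantial amendment concerns A3. Conditions (P2) and (P3) control $\hat h$ away from the boundary, yet (P3) in the next tree asks for accuracy at \emph{all} observations. The original proof bounds the error of each observation, on a square depending on that observation, and then uses the same bound for the maximum $a_{e,n}(0)$. This does not follow. In effect, stability is invoked when only interior observations are known to be accurate, and our local A3 permits precisely this. It follows from (P3), read at $w_n$, whenever the asserted bound $a_{e,n}(0)=\Op(n^{-r})$ is true. Alternatively, the global form keeps the maximum over all observations and requires the conditions on $h$ to hold on the whole square.

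\section{Related Work}
\label{sec:related}

The closest results are Theorem 3.3 of \citet{huk} and Theorem 1 of \citet{nagler}, on which it is modelled. The comparison with an oracle and the induction over trees come from \citet{nagler}. Our vine step is a compressed version of their argument.

For the marginals, the martingale property and the uniformity of $V_k$ are used by \citet{fong}. Their Proposition 1, like Proposition 3.3 of \citet{rugamer}, gives concentration at a fixed point. Convergence of copula recursions in total variation is studied, under additional conditions, by \citet[Theorem 5]{fong} and \citet{garelli}. \citet{hahn} track the relative entropy from a fixed true density to prove consistency for independent data. Proving martingale convergence by the chain rule for relative entropy and Pinsker's inequality is an idea we take from \citet{barron}. What makes it effective here is that the copula form of \eqref{eq:rbp} bounds each expected entropy increment by a quantity that does not depend on the current predictive.

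\section{A counterexample}
\label{sec:example}

The gap in (P1)--(P4) cannot be closed by a better argument. To isolate the vine, take $\rho=0$ and $P_i^{(0)}=\Phi$. The R-BP marginals then equal $\Phi$ at every step, and independent observations with standard normal marginals satisfy the predictive sampling condition.

\begin{proposition}\label{prop:counter}\textbf{(The printed assumptions do not suffice)}
In this setting, use the KDE \eqref{eq:kde} with $b=n^{-1/6}$. There is a three-dimensional simplified vine, whose pair-copula densities are smooth on $(0,1)^2$ with values in $[\frac12,\frac32]$, such that (P1)--(P4) hold for every $0<r<\frac13$, but $\mathbf{c}^{(n)}(\mathbf{0})-\mathbf{c}^{(\infty)}(\mathbf{0})$ is not $\Op(n^{-r})$ for any $r>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

In the example, the first and third variables are independent given the second, but their conditional laws oscillate together, ever faster, in its tails. The first tree smooths these oscillations away, and the second tree sees what was missed as dependence. The $h$-functions are smooth and the density bounds hold locally uniformly, so the failure is due to the maximum in (P3) alone.

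\section{Discussion}
\label{sec:disc}

The QB-Vine rate rests on two elementary facts: expected entropy increments add along the marginal recursion, and Lipschitz maps preserve a rate of convergence. The exponent does not depend on $d$, although the constants may.

As in the original proof, the oracle rate and the stability of the pair-copula estimator are hypotheses. We do not verify A2 and A3 for a given family of copulas, and Proposition~\ref{prop:counter} shows that interior smoothness alone cannot guarantee them for the KDE. Explicit tail conditions that do so would be a useful next step.

\appendix

\section{Proofs}

\subsection{Lemma \ref{lem:marg}}
\label{app:lemma}

Fix $n$. For $k\ge n$ let $D_k=\E\int p^{(k)}\log(p^{(k)}/p^{(n)})$, with integrals over $\{p^{(0)}>0\}$. Since $L_k\ge\frac12$, each logarithm is bounded below, so we may exchange integrals and expectations. As $V_k$ is uniform and $c_\rho$ is a copula density, $L_k(x)$ has conditional mean one given $x^1,\ldots,x^{k-1}$. Splitting $\log(p^{(k)}/p^{(n)})=\log(p^{(k-1)}/p^{(n)})+\log L_k$ therefore gives, for $k>n$,
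\[
D_k=D_{k-1}+\E\int p^{(k-1)}L_k\log L_k .
\]
Use $t\log t\le(t-1)^2+(t-1)$, and substitute $u=P^{(k-1)}(x)$. The last term is at most
\[
\E\int p^{(k-1)}(L_k-1)^2
=\alpha_k^2\int_0^1\!\!\int_0^1\bigl(c_\rho(u,v)-1\bigr)^2\,du\,dv
=\frac{\alpha_k^2\rho^2}{1-\rho^2},
\]
by the Gaussian integral $\iint c_\rho^2=1/(1-\rho^2)$. Now $D_n=0$ and $\sum_{k>n}\alpha_k^2\le4/(n+1)$. Pinsker's inequality, $\|p-q\|_{L^1}^2\le2\int p\log(p/q)$ for densities $p$ and $q$, yields
\[
\E\bigl\|p^{(m)}-p^{(n)}\bigr\|_{L^1}^2\le2D_m\le\frac{8\rho^2}{(1-\rho^2)(n+1)}\qquad(m\ge n).
\]
Thus $(p^{(m)})$ is Cauchy in $L^2(\Prob;L^1(\mathbb{R}))$, and its limit $p^{(\infty)}$ is a random density obeying the same bound. Finally, two distribution functions differ by at most half the $L^1$ distance between their densities. \qed

\subsection{Theorem \ref{thm:main}}
\label{app:thm}

We apply the triangle inequality
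\begin{equation}
\label{eq:plug}
|\hat f(\hat w)-f(w)|\le|(\hat f-f)(\hat w)|+|f(\hat w)-f(w)|
\end{equation}
first to the $h$-functions and then to the densities. Put $\x^0=\x$ and
\[
\Delta_m(\delta)=\max\bigl\{|\hat w_e(\x^k)-w_e(\x^k)| : e\in E_m,\ 0\le k\le n,\ \x^k\in\mathcal{X}_\delta\bigr\}.
\]
We claim that $\Delta_m(\delta)=\Op(n^{-r})$ for all $\delta\in I$. For $m=1$ this follows from (V1) and Lemma~\ref{lem:marg}.

Suppose it holds for some $m<d-1$. Then A3 applies to each $e\in E_m$, because $a_{e,n}(\delta)\le\Delta_m(\delta)$. Together with A2, it gives $\|\hat h-h\|_{\delta/2}=\Op(n^{-r})$ for the $h$-functions of that tree. With probability tending to one, all arguments occurring in $\Delta_m(\delta)$ lie in $S_{\delta/2}$: this is automatic if $\delta=0$, and otherwise holds once $\Delta_m(\delta)\le\delta/2$. On that event, (V2) and \eqref{eq:plug} give
\[
\Delta_{m+1}(\delta)\le\max_h\|\hat h-h\|_{\delta/2}+K\,\Delta_m(\delta)=\Op(n^{-r}),
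\]
where $K$ is a common Lipschitz constant for these $h$-functions on $S_{\delta/2}$, given by A4. This proves the claim.

Hence A3 applies to every edge. Also $\hat w_e(\x)=w_e(\x)+\Op(n^{-r})$, since $\Prob(\x\in\mathcal{X}_\delta)\to1$ as $\delta\downarrow0$. Take $f=c_e$ in \eqref{eq:plug}, and bound the first term by A2 and A3 and the second by A4. This gives
\[
\hat c_e(\hat w_e(\x))=c_e(w_e(\x))+\Op(n^{-r}).
\]
Multiplying over the finitely many edges in \eqref{eq:products} proves the theorem. \qed

\section{Details of the counterexample}
\label{app:counter}

\paragraph{Construction.} Take a smooth $\chi:\mathbb{R}\to[0,\frac12]$, supported in $(0,1)$ and equal to $\frac12$ on $[\frac14,\frac34]$. Set
\[
\omega_j=2^{3^j},\qquad g_j(y)=\chi(|y|-j)\sin(\omega_jy),\qquad g=\sum_{j\ge1}g_j,\qquad
F_t(u)=u-\frac{t\sin2\pi u}{2\pi}.
\]
The function $g$ is smooth and odd, with $|g|\le\frac12$. For $|t|\le\frac12$, $F_t$ is a distribution function on $[0,1]$ with $\frac12\le F_t'\le\frac32$, $F_t(\frac12)=\frac12$ and $F_t'(\frac12)=1+t$.

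Let $Y$ be standard normal. Given $Y$, let $U$ and $W$ be independent with distribution function $F_{g(Y)}$. Both are marginally uniform, since $\E g(Y)=0$. The data are independent copies of $(\Phi^{-1}(U),Y,\Phi^{-1}(W))$. Their copula is the simplified vine with
\[
c_{12}(u,\Phi(y))=c_{32}(u,\Phi(y))=F'_{g(y)}(u),\qquad c_{13;2}=1 .
\]
Thus $\mathbf{c}^{(\infty)}(\mathbf{0})=1$, and (P1) and (P4) hold.

\paragraph{Preliminary bounds.} With $N$ standard normal, define the smoothing of a bounded function $f$ by
\[
\tilde f(y)=\frac{\E[f(Y)\phi_b(y-Y)]}{\E\,\phi_b(y-Y)}
=\E f\Bigl(\frac{y}{1+b^2}+\frac{bN}{\sqrt{1+b^2}}\Bigr).
\]
One integration by parts gives, uniformly in $j$,
\begin{equation}
\label{eq:damp}
\sup_y|\tilde g_j(y)|=\Oh\bigl(1/(b\,\omega_j)\bigr).
\end{equation}
For $j\ge2$, the set $J_j=\{y\in[j+\frac14,j+\frac34]:g(y)\ge\frac14\}$ has Lebesgue measure at least $\frac18$. Therefore
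\begin{equation}
\label{eq:mass}
\Prob(Y\in J_j)\ge\phi(j+1)/8=n^{-o(1)}\qquad\text{when } j=\Oh(\log\log n).
\end{equation}

We use Bernstein's inequality in the following form. For each $A>0$, an average of $n$ i.i.d.\ variables in $[0,M]$ with mean at most $\mu$ is within $C_A\{\sqrt{M\mu\log n/n}+M\log n/n\}$ of its mean, with probability at least $1-n^{-A}$. On the Gaussian scale, the kernel averages below have Lipschitz constants $\Oh(b^{-3})$. A grid of mesh $n^{-2}$ in $[-n,n]^2$ and the Borel--Cantelli lemma therefore make our applications of this bound uniform and almost sure. All random $\Oh(\cdot)$ bounds below are almost sure.

\paragraph{Part 1: The oracle rate.} On the Gaussian scale, consider an oracle density estimate, or the numerator or denominator of an oracle $h$-function. Its mean is a bounded smooth function convolved with a Gaussian of standard deviation $b$, so its bias on compact sets is $\Oh(b^2)$. The limiting denominators are positive. Hence all oracle errors on $S_\delta$, $\delta>0$, are
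\[
\Oh\bigl(b^2+\sqrt{\log n/(nb^2)}\bigr)=\Oh\bigl(n^{-1/3}\sqrt{\log n}\bigr).
\]
This proves (P2) for $r<\frac13$. In the first tree the fitted and oracle estimates coincide, so (P3) holds there.

\paragraph{Part 2: The first tree in the tails.} The estimated conditional distribution of $U$ is
\[
\hat h(\Phi(z),\Phi(y))=\frac{n^{-1}\sum_k\Phi\bigl((z-x_1^k)/b\bigr)\phi_b(y-Y^k)}{n^{-1}\sum_k\phi_b(y-Y^k)} .
\]
Since $F_t$ is affine in $t$, the ratio of the means is $\E F_{\tilde g(y)}(\Phi(z+bN))=F_{\tilde g(y)}(\Phi(z))+\Oh(b^2)$, uniformly in $z$ and $y$. On $B_n=\{y:\phi(y)\ge n^{-2/5}\}$ the denominator has mean at least $n^{-2/5}/2$. Bernstein's inequality with $M=1/b$ bounds the fluctuation of the ratio by $\Oh(n^{-13/60}\sqrt{\log n})$ for $|z|\le n$. Monotonicity in $z$ covers the remaining values, so
\begin{equation}
\label{eq:first}
\sup_{0<u<1,\ y\in B_n}\bigl|\hat h(u,\Phi(y))-F_{\tilde g(y)}(u)\bigr|=\Oh(n^{-1/5}).
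\end{equation}
The same holds for $W$.

\paragraph{Part 3: The second tree.} For each $n$, the points $R^k=(F_{\tilde g(Y^k)}(U^k),F_{\tilde g(Y^k)}(W^k))$ are i.i.d.\ with density
\[
q_n(s,t)=\E[\lambda_Y(s)\lambda_Y(t)],\qquad \lambda_y=\bigl(F_{g(y)}\circ F_{\tilde g(y)}^{-1}\bigr)' .
\]
This density is bounded and Lipschitz, uniformly in $n$. A KDE fitted to the $R^k$ is thus $q_n+\Oh(b)$ uniformly on $S_\delta$, $\delta>0$. We compare it term by term with $\hat c_{13;2}$.

Observations with $Y^k\notin B_n$ form a fraction $\Oh(n^{-2/5})$ of the sample. They contribute $\Oh(n^{-2/5}b^{-2})=\Oh(n^{-1/15})$ to either estimate. By \eqref{eq:first}, every other pseudo-observation is within $\Oh(b\,n^{-1/30})$ of its $R^k$. If $R^k$ is within $b\log n$ of the evaluation point, the exponents of the two Gaussian kernel terms differ by $\Oh(n^{-1/30}\log n)$. Otherwise both terms are $\Oh(1/n)$. It follows that
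\begin{equation}
\label{eq:second}
\|\hat c_{13;2}-q_n\|_\delta=\Oh(n^{-1/40}).
\end{equation}
At $\x=\mathbf{0}$, the two first-tree factors are $1+\Oh(n^{-1/4})$ by Part 1. The estimated argument of the last factor is $(\frac12,\frac12)+\Oh(n^{-1/5})$ by \eqref{eq:first}. Evaluating $q_n(\frac12,\frac12)$ gives
\begin{equation}
\label{eq:value}
\mathbf{c}^{(n)}(\mathbf{0})=\E\Bigl[\Bigl(\frac{1+g(Y)}{1+\tilde g(Y)}\Bigr)^{2}\Bigr]+\Oh(n^{-1/40}).
\end{equation}

\paragraph{Part 4: No polynomial rate.} Take $n=\omega_j^{12}$, so that $b=\omega_j^{-2}$. The function $G=g_1+\cdots+g_j$ has Lipschitz constant $\Oh(\omega_j)$, so $\E|\tilde G(Y)-G(Y)|=\Oh(b\,\omega_j)$. Combining this with \eqref{eq:damp} and $\omega_{j+1}=\omega_j^3$ gives
\[
\E|\tilde g(Y)-G(Y)|=\Oh(1/\omega_j)=\Oh(n^{-1/12}).
\]
We may therefore replace $\tilde g$ by $G$ in \eqref{eq:value}. Now $G=g$ on $[-j-1,j+1]$, $G=0$ elsewhere, and $g$ is odd. Hence
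\[
\mathbf{c}^{(n)}(\mathbf{0})-1=\E\bigl[g(Y)^2\,\mathbf{1}\{|Y|>j+1\}\bigr]+\Oh(n^{-1/40}).
\]
The expectation is at least $\Prob(Y\in J_{j+1})/16$, which is $n^{-o(1)}$ by \eqref{eq:mass}. So $n^r(\mathbf{c}^{(n)}(\mathbf{0})-1)\to\infty$ almost surely along this subsequence, for every $r>0$.

\paragraph{Part 5: The printed stability condition.} It remains to check (P3) at the edge $e$ of the second tree. There $|\hat h-\bar h|\le1$, and $\|\hat c_e-\bar c_e\|_\delta=\Oh(1)$ by \eqref{eq:second} and Part 1. It thus suffices to show that $\liminf_n a_{e,n}(0)>0$ almost surely.

For any $n$, let $l=\Oh(\log\log n)$ be the least index with $\omega_l\ge n$. Then $J_l\subset B_n$ for large $n$, and $\sup_{J_l}|\tilde g|\to0$. Indeed, \eqref{eq:damp} handles the $g_j$ with $j\ge l$, and the others are supported at distance at least $\frac14$ from $J_l$. By \eqref{eq:mass}, the event $\{Y\in J_l,\ \sin2\pi U\ge\frac12\}$ has probability $n^{-o(1)}$. By the Borel--Cantelli lemma, almost surely one of the first $n$ observations falls in it for all large $n$. By \eqref{eq:first}, its pseudo-observation is in error by at least
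\[
\bigl|F_{\tilde g(Y)}(U)-F_{g(Y)}(U)\bigr|-o(1)\ge\frac{1}{16\pi}-o(1).
\]
This proves (P3), and with it Proposition~\ref{prop:counter}. \qed

\end{document}
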